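# A SHORT PROOF OF THE LIMIT THEOREM FOR MAXIMAL DEPTH REGRESSION WITH A REGULAR DESIGN

Claude

*Autonomous unpublished manuscript*

Bai and He (1999) state that the normalized maximal depth regression estimator converges in law to the solution of a Gaussian max–min problem. The crux is the uniqueness of that solution. We show that their pathwise uniqueness argument fails with three parameters, and we give a short probabilistic proof of the limit theorem. With at most two parameters, it needs only their stated conditions. With three or more, it needs one further condition on the design, which follows from hypotheses used in their proof but not listed in their theorem. Without that condition we obtain root-$n$ consistency and a set-valued limit statement, but not uniqueness.

*Key words and phrases.* Regression depth, limiting distribution, uniqueness, Cameron–Martin formula.

**1. Introduction.** The regression depth of Rousseeuw and Hubert (1999) leads to an analogue of the median for linear models. Let $y_i=\mathbf w_i'\beta^*+e_i$, where $\mathbf w_i'=(1,\mathbf x_i')$ and $\beta^*\in R^p$. The $\mathbf x_i$ are i.i.d. The errors are i.i.d. and independent of the $\mathbf x_i$, with distribution function $F$, density $f$ and median zero. Write $S^p$ for the unit sphere of $R^p$. As in Bai and He (1999), hereafter BH, the estimator $\hat\beta_n$ is any measurable maximizer of

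$$\inf_{\gamma\in S^p}\sum_{i=1}^n \operatorname{sgn}(y_i-\mathbf w_i'\beta)\operatorname{sgn}(\mathbf w_i'\gamma).\tag{1.1}$$

For $\gamma\neq0$, put

$$g_\gamma(\mathbf x)=\operatorname{sgn}(\mathbf w'\gamma),\qquad m(\gamma)=E(\mathbf w g_\gamma),\qquad \mu(\gamma)=-2f(0)m(\gamma).$$

Let $W$ be the centered Gaussian process on $S^p$ with covariance $E(g_\gamma g_\zeta)$. Theorem 3.1 of BH asserts that, under conditions (C1)–(C4) below, $\sqrt n(\hat\beta_n-\beta^*)$ converges in distribution to the maximizer of

$$M(b)=\min_{\gamma\in S^p}\{W(\gamma)+\mu(\gamma)'b\}.\tag{1.2}$$

He and Portnoy (1998) treated $p=2$, and Nolan (1999) treated the bivariate location problem. The proof in BH combines a chaining inequality with a deterministic uniqueness lemma. The chaining can be replaced by standard empirical process theory, as in Zuo (2020) and, for location, Nolan (1999) and Massé (2002). We follow that route.

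Uniqueness needs a different proof. Example 3.1 shows that the argument in BH fails for $p=3$, and that no argument can cover every continuous odd path. Uniqueness statements also appear in Zuo (2020) and, for location, in Minsker and Shen (2024). We neither use nor assess their proofs.

For $p\ge3$ our result falls short of the printed statement in one respect: we add a design condition, (C5). It follows from the smoothness and rank hypotheses used in the Appendix of BH, read as in Remark 3.1. It also admits bounded designs, for which their rank hypothesis fails. We do not know whether uniqueness holds for $p\geq3$ under (C1)–(C4) alone.

The idea is as follows. If (1.2) has two maximizers, the optimal directions satisfy an exact linear relation. A perturbation of $W$ of height $\varepsilon$ destroys this relation, and its Cameron–Martin norm stays bounded as $\varepsilon\to0$. So if the relation held with positive probability, it would be missed by a margin in $(0,C\varepsilon]$ with probability bounded away from zero along a sequence $\varepsilon\to0$. This is impossible.

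To place the perturbation we use Gibbs weights, whose stability is the idea behind the exponential mechanism of McSherry and Talwar (2007). The closest earlier argument known to us is that of Cattaneo, Cox, Jansson and Nagasawa (2025). They use the Cameron–Martin theorem to show that a Gaussian argmax avoids a fixed hyperplane. They rely on stationary increments, which are not available here.

Section 2 gives the rate and the linearization. Section 3 states three lemmas on uniqueness and deduces the limit theorem. The lemmas are proved in the Appendix.

**2. Consistency and linearization.** This section uses the first three conditions of BH.

(C1) $E\|\mathbf x\|^2<\infty$, and there are $B<\infty$ and $\delta\in(0,2]$ with $P(|\mathbf w'\gamma|\le a\|\mathbf w\|)\le Ba^\delta$ for all $\gamma\in S^p$ and $a>0$.

(C2) $|F(s+t)-F(s)|\le B|t|^\delta$ for all $s,t$.

(C3) $F$ has derivative $f(0)>0$ at zero.

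Below, $c$ and $C$ are positive constants that may change from line to line. We write $L^2$ for the space of square integrable functions of $\mathbf x$, with $\langle u,h\rangle=E(uh)$. For a function $V$ on $S^p$, $\|V\|$ is its supremum norm. By (C1), $\mathbf w'\gamma\ne0$ almost surely for each $\gamma\neq0$, the map $\gamma\mapsto g_\gamma\in L^2$ is continuous, and

$$m(\gamma)'\gamma=E|\mathbf w'\gamma|\ge c\qquad(\gamma\in S^p).\tag{2.1}$$

Indicators of half-spaces form a Donsker class, and sums and products of uniformly bounded Donsker classes are Donsker [van der Vaart and Wellner (1996), Sections 2.6 and 2.10]. Hence the functions

$$\phi_{\beta,\gamma}=\operatorname{sgn}(e-\mathbf w'\beta)\,g_\gamma(\mathbf x)$$

form a Donsker class. Their empirical process $\mathbb G_n$ is therefore asymptotically equicontinuous in mean square distance, and $\sup|\mathbb G_n\phi_{\beta,\gamma}|=O_p(1)$. Moreover, $\mathbb G_n\phi_{0,\gamma}$ converges weakly to $W(\gamma)$ in the supremum norm. We may take the paths of $W$ to be odd continuous functions of $g_\gamma\in L^2$.

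The function $M$ is continuous, and (2.1) gives $M(b)\le\|W\|-c\|b\|$. Its set of maximizers $\mathcal S$ is thus nonempty and compact.

THEOREM 2.1. *Under* (C1)–(C3), $b_n=\sqrt n(\hat\beta_n-\beta^*)$ *is* $O_p(1)$, *and for every closed* $A\subset R^p$,

$$\limsup_{n\to\infty} P(b_n\in A)\le P(\mathcal S\cap A\ne\emptyset).$$

PROOF. By equivariance, take $\beta^*=0$. Condition (C3) implies $|1-2F(s)|\le C|s|$ for all $s$. Dominated convergence then gives, uniformly in $\gamma$,

$$E\phi_{\beta,\gamma}=E[\{1-2F(\mathbf w'\beta)\}g_\gamma]=\mu(\gamma)'\beta+o(\|\beta\|).\tag{2.2}$$

At $\gamma=\beta/\|\beta\|$ this mean is $-E|1-2F(\mathbf w'\beta)|$, which is nonincreasing along rays. By (2.1) and (2.2), it is at most $-c\min(\|\beta\|,1)$. Comparing (1.1) at $\hat\beta_n$ and at $0$ yields

$$c\sqrt n\min(\|\hat\beta_n\|,1)\le2\sup|\mathbb G_n\phi_{\beta,\gamma}|,$$

so $b_n=O_p(1)$.

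Let $M_n(b)$ be $n^{-1/2}$ times (1.1) at $\beta=b/\sqrt n$, and let $K$ be a closed ball. As $\beta\to0$,

$$\sup_\gamma E(\phi_{\beta,\gamma}-\phi_{0,\gamma})^2\le4E|F(\mathbf w'\beta)-F(0)|\to0.$$

Equicontinuity and (2.2) now show that $M_n$ converges weakly to $M$ in the supremum norm on $K$. If $b_n\in A\cap K$, then $\sup_{A\cap K}M_n\ge\sup_KM_n$, which is a closed condition on $M_n$. By the portmanteau theorem,

$$\limsup_n P(b_n\in A\cap K)\le P(\mathcal S\cap A\neq\emptyset)+P(\mathcal S\not\subset K).$$

Let $K$ increase to $R^p$ and use $b_n=O_p(1)$. □

**3. Uniqueness and the limiting distribution.** It remains to show that $\mathcal S$ is a single point. Let $H_\gamma=\{\mathbf x:\mathbf w'\gamma=0\}$. Call $\gamma\in S^p$ *regular* if, given finitely many unit vectors $u_j\ne\pm\gamma$, there is a compact set $O\subset R^{p-1}$ that misses every $H_{u_j}$ and satisfies

$$\liminf_{r\downarrow0}r^{-1}P(\mathbf x\in O,\ g_{\gamma+ra}\ne g_{\gamma+rb})>0\quad\text{for all distinct }a,b\perp\gamma.\tag{3.1}$$

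Roughly, $H_\gamma$ passes through design mass away from any given hyperplanes. Of the next two conditions, the first is from BH and the second is new.

(C4) $E(g_\gamma g_\zeta)$ is continuous on $S^p\times S^p$, and $m$ is continuously differentiable on $S^p$.

(C5) The nonregular directions yield at most countably many distinct elements $g_\gamma$ of $L^2$.

REMARK 3.1. We check in the Appendix that (C5) holds in each of the following cases.

(i) $\mathbf x$ has a lower semicontinuous density, and the set where it is positive has finitely many connected components.

(ii) For every orthogonal matrix $\mathbf B$, the distribution function $F_{\mathbf B}(t,\mathbf z)$ of $\mathbf B'\mathbf x$ has a jointly continuous partial derivative $\dot F_{\mathbf B}$ in its first argument, and none of the measures $\dot F_{\mathbf B}(t,d\mathbf z)$ is zero.

Case (ii) is the setting of the proof in BH, provided the continuous differentiability assumed in their Lemma A.2 is read as joint continuity of $\dot F_{\mathbf B}$. By the formula in that lemma, their rank condition (W2) requires these measures to be nonzero. Condition (W2) does not follow from (C1)–(C4): for a smooth compactly supported density, $\mu$ is constant near $(1,0,\dots,0)'$.

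EXAMPLE 3.1. Let $p=3$ and $\mu(\gamma)=-\gamma$. Write $\gamma'=(\sqrt{1-t^2}\cos\theta,\sqrt{1-t^2}\sin\theta,t)$, and take the continuous odd path

$$W(\gamma)=(1-|t|)\cos3\theta.$$

It equals $-1$ at three points of the equator that sum to zero, so $M\le-1$ everywhere. For $b'=(0,0,s)$ with $|s|\le1$, we have $W(\gamma)-st\ge-1$. All these $b$ are maximizers.

Conditions (W1) and (W2) of Lemma 3.3 in BH hold here. Their condition (W3), as printed, forbids equal values at any antipodal pair, which no continuous path achieves when $p\ge2$. Their proof uses it only to exclude antipodal minimizing directions, and the example has none. The step that fails is their (A.12): its left side is a limit along sequences that depend on the chosen solution.

We turn to our proof. For a continuous odd function $V$ on $S^p$, let

$$d(V)=\min_b\max_{\gamma\in S^p}\{V(\gamma)-m(\gamma)'b\}.$$

By oddness, the minimizers for $V=W$ form the set $2f(0)\mathcal S$.

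A *configuration* of length $k$ is a vector $\sigma=(\lambda_1,\dots,\lambda_k;\gamma_1,\dots,\gamma_k)$ of positive weights with sum one and directions in $S^p$. Write $V(\sigma)=\sum\lambda_iV(\gamma_i)$, and define $m(\sigma)$ and $g_\sigma$ in the same way. Call $\sigma$ *balanced* if $m(\sigma)=0$. Call it *flat* if it is balanced and some unit vector $v$ is orthogonal to every $m(\gamma_i)$.

By (2.1), any minimizer in the definition of $d(V)$ has $\|b\|\le C\|V\|$. Averaging over a configuration gives

$$V(\sigma)\le d(V)+C\|V\|\,\|m(\sigma)\|.\tag{3.2}$$

LEMMA 3.1. *Assume* (C1) *and* (C3). *If* $p\le2$, *then* $\mathcal S$ *is almost surely a single point. If* $p\ge3$ *and* (C5) *holds, then almost surely either* $\mathcal S$ *is a single point, or* $W(\sigma)=d(W)$ *for some flat* $\sigma$ *whose directions are regular and pairwise nonparallel.*

The next lemma supplies the perturbation. Let $N$ be a positive integer. Say that a balanced $\sigma$ has *property* $\mathrm P(N)$ if, for every $0<r\le1/N$, there are $h\in L^2$ and a configuration $\tilde\sigma$ such that:

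(a) $\tilde\sigma$ has the weights of $\sigma$, and each direction is moved by at most $r$;

(b) $E|h|\le Nr$ and $Eh^2\le Nr$;

(c) $\langle h,g_\tau\rangle\le\langle h,g_{\tilde\sigma}\rangle-r/N$ for every balanced $\tau$ of the same length with $\|\tau-\sigma\|\le1/N$.

LEMMA 3.2. *Under* (C1) *and* (C4), *every flat configuration with regular, pairwise nonparallel directions has property* $\mathrm P(N)$ *for some* $N$.

LEMMA 3.3. *Assume* (C1) *and* (C4). *Let* $\Sigma$ *be a nonempty set of balanced configurations of one length, all with property* $\mathrm P(N)$. *If* $\Sigma$ *has diameter at most* $1/N$, *then* $\sup_{\sigma\in\Sigma}W(\sigma)<d(W)$ *almost surely.*

THEOREM 3.1. *Assume* (C1)–(C4) *and, if* $p\ge3$, *also* (C5). *Then* (1.2) *almost surely has a unique maximizer, and* $\sqrt n(\hat\beta_n-\beta^*)$ *converges to it in distribution.*

PROOF. For each $k$ and $N$, the configurations of length $k$ with property $\mathrm P(N)$ form a bounded set. Split it into finitely many pieces of diameter at most $1/N$. Apply Lemma 3.3 to each of the countably many pieces so obtained. Almost surely, no configuration in any piece has $W(\sigma)=d(W)$. Lemmas 3.1 and 3.2 then give uniqueness. Convergence follows from Theorem 2.1 and the portmanteau theorem. □

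## APPENDIX

PROOF OF LEMMA 3.1. Suppose that $b\pm tv$ both attain $d(W)$, with $t>0$ and $\|v\|=1$. By convexity, so does $b$. Let

$$G=\{\gamma\in S^p:W(\gamma)-m(\gamma)'b=d(W)\}.$$

Optimality of $b\pm tv$ forces $m(\gamma)'v=0$ on $G$. By (2.1), this is impossible for $p=1$.

Next, $0$ lies in the convex hull of $m(G)$. This is the classical optimality criterion, also used in BH. If it failed, some $u$ would have $m(\gamma)'u>0$ on a neighborhood of the compact set $G$, and $b+su$ would improve on $b$ for small $s>0$. Thus there is a flat $\sigma$ with distinct directions in $G$, and $W(\sigma)=d(W)$.

Let $p\ge2$. We claim that, almost surely, a fixed direction $\gamma$ maximizes $W-m'b$ for no $b$. Move $\zeta$ along a half great circle from $\gamma$ to $-\gamma$. The sets $\{g_\zeta g_\gamma<0\}$ increase, and their probability $s$ runs continuously from $0$ to $1$. Hence $\{W(\zeta)-W(\gamma)\}/2$ is a standard Brownian motion in $s$. Its ratio to $\sqrt s$ is almost surely unbounded above as $s\downarrow0$. On the other hand, $\|m(\zeta)-m(\gamma)\|\le C\sqrt s$ by the Cauchy–Schwarz inequality. This proves the claim.

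In particular, the odd function $W-m'b$ is not identically zero, so $d(W)>0$. Therefore $G$ contains no pair with $g_\zeta=-g_\gamma$ in $L^2$, and the directions of $\sigma$ are pairwise nonparallel. Under (C5), apply the claim to one representative of each exceptional $g_\gamma$. Since $W$ and $m$ depend only on $g_\gamma$, every direction in $G$ is regular.

Finally, let $p=2$. The $m(\gamma_i)$ are nonzero, collinear and average to zero. After relabeling, $m(-\gamma_2)=a\,m(\gamma_1)$ with $a\ge1$. Then $E(\mathbf w'\gamma_1\,g_{-\gamma_2})\ge E|\mathbf w'\gamma_1|$. This forces $g_{\gamma_2}=-g_{\gamma_1}$ in $L^2$, which was just excluded. □

The next two proofs use the following consequence of (C1) and (C4). For $\|\gamma\|,\|\zeta\|\ge1$ and $t>0$,

$$P(|\mathbf w'\gamma|\le t\|\mathbf w\|)\le Ct,\qquad \|m(\gamma)-m(\zeta)\|+P(g_\gamma\ne g_\zeta)\le C\|\gamma-\zeta\|.\tag{A.1}$$

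Indeed, $m$ is constant along rays, so (C4) makes it Lipschitz on $\{\|\gamma\|\ge1/2\}$. For a unit vector $u$ and $t\le1/2$,

$$2E\{|\mathbf w'u|\,I(|\mathbf w'\gamma|<t|\mathbf w'u|)\}=u'\{m(\gamma+tu)-m(\gamma-tu)\}\le Ct.$$

Sum over the coordinate vectors $u$. The largest absolute coordinate of $\mathbf w$ is at least $\max(1,\|\mathbf w\|/\sqrt p)$, which gives the first bound. The second follows because $g_\gamma\ne g_\zeta$ implies $|\mathbf w'\gamma|\le\|\gamma-\zeta\|\,\|\mathbf w\|$.

PROOF OF LEMMA 3.2. Constants here may depend on $\sigma$, and $r$ is sufficiently small. Let $v$ be a unit vector orthogonal to all $m(\gamma_i)$. By (2.1), $v\ne\pm\gamma_i$. For each $i$, choose $O_i$ as in (3.1) for $\gamma_i$, missing $H_v$ and all $H_{\gamma_l}$ with $l\ne i$. Put $a_i=v-(v'\gamma_i)\gamma_i\neq0$, and give $\tilde\sigma$ the directions

$$\tilde\gamma_i=(\gamma_i+ra_i)/\|\gamma_i+ra_i\|.$$

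Then (a) holds. Define

$$E_i=\{\mathbf x\in O_i:|\mathbf w'\gamma_i|\le2r\|\mathbf w\|\},\qquad h=\sum_i g_{\tilde\gamma_i}I_{E_i}.$$

By (A.1), (b) holds for large $N$. It remains to prove (c).

Since $\tilde\gamma_i$ is a positive combination of $\gamma_i$ and $v$, we have $g_{\tilde\gamma_i}=g_v$ almost surely on $\{g_{\tilde\gamma_i}\ne g_{\gamma_i}\}$. Also, $|\mathbf w'v|$ is bounded away from zero on $O_i$. Hence (3.1) gives

$$m(\tilde\gamma_i)'v=2E\{|\mathbf w'v|\,I(g_{\tilde\gamma_i}\ne g_{\gamma_i})\}\ge cr.$$

By (A.1), there is $\eta\in(0,1)$, not depending on $r$, such that for all $i$,

$$m(\gamma_i+rb)'v>0\quad\text{if }b\perp\gamma_i,\ \|b-a_i\|\le\eta.\tag{A.2}$$

Again by (A.1), the quotient in (3.1) is Lipschitz in $b$, uniformly in $r$. Compactness therefore yields

$$P(\mathbf x\in O_i,\ g_{\gamma_i+rb}\ne g_{\tilde\gamma_i})\ge cr\quad\text{if }b\perp\gamma_i,\ \|b-a_i\|=\eta.\tag{A.3}$$

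Let $\tau=(\kappa_1,\dots,\kappa_k;\zeta_1,\dots,\zeta_k)$ be balanced with $\|\tau-\sigma\|\le1/N$. For large $N$, both $g_{\zeta_i}$ and $g_{\tilde\gamma_i}$ equal $g_{\gamma_i}$ on $O_l$ when $l\ne i$. Thus

$$\langle h,g_{\tilde\gamma_i}-g_{\zeta_i}\rangle=2P(\mathbf x\in E_i,\ g_{\zeta_i}\ne g_{\tilde\gamma_i})\ge0.\tag{A.4}$$

Because $\tau$ is balanced, some $i$ has $m(\zeta_i)'v\le0$. Write this $\zeta_i$ as a positive multiple of $\gamma_i+rb_i$ with $b_i\perp\gamma_i$. By (A.2), $\|b_i-a_i\|>\eta$. Let $b$ be the point of the segment $[a_i,b_i]$ at distance $\eta$ from $a_i$.

For this $b$, the event in (A.3) is almost surely contained in the event in (A.4). Indeed, an affine function changes sign at most once on a segment, so $g_{\zeta_i}\ne g_{\tilde\gamma_i}$ on that event. Also, $\|a_i\|,\|b\|\le2$, so the sign change requires $|\mathbf w'\gamma_i|\le2r\|\mathbf w\|$. Consequently,

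$$\langle h,g_{\tilde\sigma}-g_\tau\rangle\ge2cr\min_l\lambda_l-Cr\sum_l|\lambda_l-\kappa_l|.$$

This is at least $r/N$ when $N$ is large. □

PROOF OF LEMMA 3.3. Put $s(V)=\sup_{\sigma\in\Sigma}V(\sigma)$ and $\Delta=d-s$. By (3.2), $\Delta\ge0$. Also, $|\Delta(V_1)-\Delta(V_2)|\le2\|V_1-V_2\|$. We must show that $P\{\Delta(W)=0\}=0$.

Realize $W(\gamma)=\xi(g_\gamma)$, where $\xi$ is the centered Gaussian process on $L^2$ with covariance $\langle\cdot,\cdot\rangle$. For $u\in L^2$, let $\hat u(\gamma)=\langle u,g_\gamma\rangle$. This function is continuous and odd, and $\|\hat u\|\le E|u|$. The Cameron–Martin formula [Janson (1997), Chapter 14] states that, for measurable $\Psi\geq0$,

$$E\{\Psi(W+\hat u)e^{-\xi(u)}\}=e^{\langle u,u\rangle/2}\,E\Psi(W).\tag{A.5}$$

*Step 1: choosing a near-maximizer.* By (A.1) and Kolmogorov's criterion [Revuz and Yor (1999), Theorem I.2.1], there is an integrable $R$ with

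$$|W(\sigma)-W(\tau)|\le R\|\sigma-\tau\|^{1/3}\qquad(\sigma,\tau\in\Sigma).$$

For $j\ge1$, take an $8^{-j}$-net in $\Sigma$ with at most $C^j$ points. Let $\pi$ be the mixture of the uniform distributions on these nets, with weights $2^{-j}$. For $j\geq0$, define probabilities on the countable union of the nets by

$$q_j(\sigma,V)=\pi(\sigma)\exp[2^j\{V(\sigma)-s(V)\}]/Z_j(V),$$

where $Z_j(V)\le1$ is the normalizing constant. The $j$th net contains a point with $W(\sigma)\ge s(W)-R2^{-j}$, so $Z_j(W)\ge(2C)^{-j}e^{-R}$.

Given $\xi$, draw $Y_j$ from $q_j(\cdot,W)$, and set $T_j=2^j\{s(W)-W(Y_j)\}\ge0$. Then

$$E(e^{T_j/2}\mid\xi)=Z_{j-1}(W)/Z_j(W).$$

Jensen's inequality and telescoping give

$$\sum_{j=1}^J ET_j\le-2E\log Z_J(W)\le2J\log(2C)+2ER.$$

So $ET_j$ is bounded along an infinite sequence of indices. From now on, $j$ is a large member of this sequence, $Y=Y_j$ and $\varepsilon=2^{-j}$.

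*Step 2: shifts that depend on $Y$.* Let $u_\sigma\in L^2$ be any nonrandom family with

$$Eu_\sigma^2\le L^2,\qquad E|u_\sigma|\le L\varepsilon.\tag{A.6}$$

The term $s(V)$ cancels in $q_j$, so $q_j(\sigma,V-\hat u_\sigma)\le e^{2L}q_j(\sigma,V)$. For a Borel set $A$ of paths, apply (A.5) with $u=u_\sigma$ and $\Psi(V)=I_A(V)q_j(\sigma,V-\hat u_\sigma)$. Summing over $\sigma$ gives

$$E\{I_A(W+\hat u_Y)e^{-\xi(u_Y)}\}\le C_LP(W\in A),\qquad C_L=e^{L^2/2+2L}.$$

Taking $A$ to be the whole space and replacing $u_\sigma$ by $-u_\sigma$ gives the first bound below. The Cauchy–Schwarz inequality then gives the second:

$$Ee^{\xi(u_Y)}\le C_L,\qquad P(W+\hat u_Y\in A)\le C_LP(W\in A)^{1/2}.\tag{A.7}$$

*Step 3: the perturbation.* For each $\sigma$ in the nets, take $\tilde\sigma$ and $h_\sigma$ from property $\mathrm P(N)$ with $r=\varepsilon^2$. By (a) and (A.1), the family $u_\sigma=(g_\sigma-g_{\tilde\sigma})/\varepsilon$ satisfies (A.6) with $L$ not depending on $j$. For this family,

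$$\{s(W)-W(\tilde Y)\}/\varepsilon=T_j+\xi(u_Y)\le T_j+e^{\xi(u_Y)}.$$

The right side has bounded mean, by Step 1 and (A.7). Given $\alpha>0$, we can therefore choose $K$, not depending on $j$, so that with probability at least $1-\alpha$,

$$W(\tilde Y)\ge s(W)-K\varepsilon\quad\text{and}\quad\|W\|\le K.\tag{A.8}$$

Now take instead $u_\sigma=N(K+1)h_\sigma/\varepsilon$. By (b), this family satisfies (A.6) with $L=N^2(K+1)$. Put $V=W+\hat u_Y$. On the event (A.8), property (c) gives, for every $\tau\in\Sigma$,

$$V(\tau)\le s(W)+\hat u_Y(\tilde Y)-(K+1)\varepsilon\le V(\tilde Y)-\varepsilon.$$

Since $Y$ is balanced, (a) and (A.1) give $\|m(\tilde Y)\|\le C\varepsilon^2$. By (3.2), $V(\tilde Y)\le d(V)+C(K+L)\varepsilon^2$. Hence, on (A.8) and for large $j$,

$$\Delta(V)\ge\varepsilon-C(K+L)\varepsilon^2>0.$$

If also $\Delta(W)=0$, then $\Delta(V)\le2L\varepsilon$. Thus, by (A.7),

$$P\{\Delta(W)=0\}\le\alpha+P\{0<\Delta(V)\le2L\varepsilon\}\le\alpha+C_LP\{0<\Delta(W)\le2L\varepsilon\}^{1/2}.$$

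As $j\to\infty$, the last event decreases to the empty set. Since $\alpha$ is arbitrary, the lemma follows. □

PROOF OF REMARK 3.1. Let $\gamma'=(\gamma_0,\gamma_1')$ with $\gamma_1\ne0$, which omits only two directions. Take $\mathbf B$ with first column $\gamma_1/\|\gamma_1\|$, and let $(t,\mathbf z)$ be the coordinates of $\mathbf B'\mathbf x$. Then $H_\gamma=\{t=t_0\}$ for some $t_0$.

In case (ii), let $\rho=\dot F_{\mathbf B}(t_0,d\mathbf z)$. Evaluation on rectangles shows that $r^{-1}$ times the law of $(s,\mathbf z)=((t-t_0)/r,\mathbf z)$ converges vaguely to $ds\times\rho$. As a measure on $H_\gamma$, $\rho$ therefore does not depend on the choice of $\mathbf B$. Continuity of $\dot F_{\mathbf B}$ for every such $\mathbf B$ implies that $\rho$ charges no proper affine subspace of $H_\gamma$.

We can thus center a closed ball $O$ at a point of the support of $\rho$ so that it misses the given $H_{u_j}$. Since $r^{-1}\mathbf w'(\gamma+ra)=\|\gamma_1\|s+\mathbf w'a$, the lower limit in (3.1) is at least

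$$\|\gamma_1\|^{-1}\int_{\operatorname{int}O}|\mathbf w'(a-b)|\,d\rho.$$

This is positive because $a-b$ is not a multiple of $\gamma$. So $\gamma$ is regular.

In case (i), suppose that $H_\gamma$ meets the set where the density is positive. Near a common point, the law of $\mathbf x$ dominates a positive multiple of Lebesgue measure. The same computation, applied to that measure, shows that $\gamma$ is regular. For every other $\gamma$, the function $g_\gamma$ is constant on each component of the set. This leaves finitely many elements of $L^2$. □
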